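# LOCAL MINIMAX LEARNING OF RIDGE EXPANSIONS WITH ARBITRARILY MANY TERMS: HOW MUCH OF THE CURSE OF DIMENSIONALITY REMAINS

Claude

*Autonomous unpublished manuscript*

A bounded regression function on $R^d$ is to be estimated at one query point from $k$ random observations. It is assumed only to be an $l_1$ bounded combination of ramp or cosine ridge functions, as in the Jones–Barron theory of neural networks. For standard Gaussian predictors centered at the query, the minimax mean squared error is determined to within absolute constants for all $k$ and $d$. For isotropic unconditional log-concave predictors centered at the query, which include the uniform laws on the ball and the cube, it is of order $\log d/\log k$ when $d$ is large and $d\le k\le \exp(cd^{1/4})$. Thus, for small fixed $\varepsilon$ and large $d$, root mean squared error $\varepsilon$ costs $d^{\Theta(1/\varepsilon^2)}$ observations. In the same range the lower bound holds for every log-concave predictor law with identity covariance and every query, and for Barron's class it holds without noise. An upper bound $d^{O(1/\varepsilon^2)}$ is also proved when the predictor is any polynomially bounded random vector plus independent Gaussian noise of fixed size, provided the query is not an outlier along the ridge directions. These upper bounds are attained by the local minimax estimator, which does not use the predictor law.

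## CONTENTS

I. Introduction and Summary
II. Local Minimax Estimation of Ridge Expansions
III. Solution for Gaussian Predictors in Every Dimension and Sample Size
IV. A Lower Bound for All Log-Concave Predictors
V. Upper Bounds for Balls, Cubes and Other Monotone Designs
VI. Arbitrary Queries and Predictors with a Gaussian Component
VII. Remarks and Further Problems

## I. Introduction and Summary

Most theorems on neural networks in high dimension concern the error averaged over the predictor distribution. A user with one query needs the error at that query. Jones [10] describes the difficulty with predictors uniform on a ball centered at the query: unless the sample size is exponential in $d$, no predictor falls anywhere near the center. As one way out, he proposes to assume that the target is a ridge expansion

$$f(x)=c_0+\sum_i c_i\,g_i(a_i\cdot x),\qquad \sum_i|c_i|\le 1. \tag{\#}$$

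For average error, assumptions of this kind reduce the required sample size to a polynomial in $d$ and the reciprocal accuracy [1], [2], [3], [9]. For the error at a query, [10, Sec. V] gives a procedure which is expected to work when the expansion is parsimonious. Whether the $l_1$ bound alone is enough is left undecided.

We decide this question for the two standard dictionaries, ramps and cosines, with sphered predictors. In Jones's example, root mean squared error $\varepsilon$ requires, and is achieved with,

$$k=d^{\Theta(1/\varepsilon^2)}$$

observations, for $d$ large and $d^{-1/10}\le\varepsilon\le\varepsilon_0$. At fixed accuracy the exponential dependence on $d$ therefore disappears, although the sample contains no near neighbors. But no estimator is polynomial in $d$ and $1/\varepsilon$ together. The local error decreases only like $(\log d/\log k)^{1/2}$ through a range of sample sizes in which the average error decreases like a power of $k$.

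The upper bounds come from one construction. We join the predictor law to a law concentrated at or near the query by a curve of distributions. The first few derivatives of this curve at its starting point can be estimated by reweighting the sample. The curve is chosen so that its characteristic functions stay bounded, uniformly in $d$, when the parameter ranges over a complex disc. Fejér summation then carries the estimate from the center of the disc to the boundary point that represents the query. The lower bounds come from a radial member of (#) which vanishes to high order on the sphere where the predictors concentrate.

Section II sets up these tools. Section III treats Gaussian predictors completely. Sections IV and V give the matching bounds for log-concave predictors. Section VI removes the symmetry and convexity assumptions when the predictors have a Gaussian component. After Section II, the proofs in the next four sections can be read independently.

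## II. Local Minimax Estimation of Ridge Expansions

### A. Statement of Problem and Review of Earlier Results

Translate the query to $0$. We observe

$$Y_j=f(X_j)+N_j,\qquad j=1,\dots,k,$$

where the $X_j$ are i.i.d. with law $P$ on $R^d$. Given the predictors, the noise has mean zero and covariance at most the identity. The letters $c,C$ denote positive absolute constants which may change from line to line.

For a unit vector $a$, a *ramp* and a *cosine* in direction $a$ are the functions

$$\psi(x)=(a\cdot x+b)_+-b_+,\qquad \psi(x)=\frac{\cos(\lambda a\cdot x+b)-\cos b}{\lambda},$$

with $b$ real and $\lambda>0$. Each vanishes at $0$ and is 1-Lipschitz.

For a set $A$ of unit vectors, let $\mathcal F(A)$ consist of the functions with $|f|\le1$ that are pointwise limits of finite sums $c_0+\sum c_i\psi_i$, with $\sum|c_i|\le1$ and directions in $A$. There is no limit on the number of terms. Write $\mathcal F_r(A)$ when only ramps are used and $\mathcal F_c(A)$ when only cosines are used. We omit $A$ when it is the whole sphere.

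Integral mixtures of total weight at most one are such limits, by the law of large numbers and equicontinuity. So $\mathcal F_c$ contains every $f$ with $|f|\le 1$ in Barron's class $\int|\omega|\,|\hat f|(d\omega)\le1$. If $g'(-\infty)=0$ and $g''$ is integrable, then

$$g(\lambda a\cdot x)-g(0)=\lambda\int g''(b)\,[(a\cdot x-b/\lambda)_+-(-b/\lambda)_+]\,db. \tag{1}$$

Hence $\mathcal F_r$ contains the two-layer ReLU or logistic networks with $|f|\le1$ in which the sum of $|\text{outer weight}|\times|\text{inner weight vector}|$ is at most one.

Following [10], the *local complexity* of a class at the given predictors is

$$\mathcal L=\inf_{w^*,w}\ \sup_f\Big\{\Big(w^*+\sum_j w_jf(X_j)-f(0)\Big)^2+\sum_j w_j^2\Big\}.$$

The minimizing weights define the local minimax estimator $w^*+\sum w_jY_j$. They do not depend on $P$, and $\mathcal L$ bounds the mean squared error given the predictors. The zero estimator shows that $\mathcal L\le1$.

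Let $R_k$ be the minimax mean squared error for $f(0)$ over *all* estimators, when $P$ is known and the noise is independent standard normal. Then $R_k\le E\mathcal L$.

Pointwise and uniform rates are known for expansions with a single term [13] or with a fixed number of linearly independent directions [7]. For Barron's class in fixed dimension, Voigtlaender [17] showed that the best uniform error from $k$ exact samples is of order $k^{-1/d}$, up to logarithms and with constants depending on $d$. Such rates do not decide what happens at fixed accuracy as $d$ grows. We know of no earlier determination of that dependence for the value at a query.

Several ideas used below have precedents. Extrapolation in a noise parameter is the SIMEX principle [5]. Complex analysis in the parameter of a coordinate erasure process was developed for population recovery [14], [15]. Hermite expansions give learning algorithms of cost $d^{O(1/\varepsilon^2)}$ for average error under Gaussian predictors [11], and related polynomial methods appear in smoothed learning [4]. The lower bounds use Le Cam's two point method [12], which goes together with affine estimation in [6].

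### B. Weight Functions and Finite Sample Error Bounds

For $H(\zeta)=\sum H_l\zeta^l$, let

$$T_mH=\sum_{l<m}(1-l/m)H_l .$$

If $H$ is analytic near the closed unit disc, then $T_mH$ is the average of $H(e^{i\theta})$ over $|\theta|\le\pi$ against the Fejér probability kernel. This kernel is at most $C\min(m,\,1/(m\theta^2))$. Consequently the Fejér average of $|\theta|^p$ is at most $Cm^{-p}$ for $0\le p\le3/4$.

**Lemma I.** Let $w$ be a real function with $E|w(X)|(1+|X|)<\infty$, and let $r(\theta)=\alpha+\beta|\theta|^{1/2}$ with $\alpha\ge0$, $\beta>0$. Suppose that for each $a\in A$ and all real $t$,

$$E\,w(X)e^{ita\cdot X}=T_mH(\cdot,t),$$

where $H(\cdot,t)$ is analytic near the closed unit disc. Suppose also that, for some continuous complex function $\mu(\theta)$ and an absolute constant $C_0$,

$$|H(e^{i\theta},t)|\le C_0,\qquad |\mu(\theta)|\le C_0r(\theta),$$

$$|H(e^{i\theta},t)-1-it\mu(\theta)|\le C_0r(\theta)^2t^2\quad\text{whenever } r(\theta)|t|\le1 .$$

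Then $|E\,w(X)f(X)-f(0)|\le C(\alpha+\beta/\sqrt m)$ for every $f\in\mathcal F(A)$.

---

*proof of Lemma I:* Put $\delta=\alpha+\beta/\sqrt m$ and $\chi(t)=E\,w(X)e^{ita\cdot X}$. Treating $r|t|\le1$ and $r|t|>1$ separately gives $|H-1-it\mu|\le C(r|t|)^{3/2}$ for all $t$. Fejér averaging yields

$$|\chi(t)|\le C,\qquad |\chi(t)-1-it\bar\mu|\le C(\delta|t|)^{3/2},\qquad |\bar\mu|\le C\delta, \tag{2}$$

where $\bar\mu$ is the average of $\mu$. In particular $Ew=1$, and $\bar\mu=E\,w(X)\,a\cdot X$ is real.

For a cosine, $|Ew\psi|\le|\chi(\lambda)-1|/\lambda\le C\delta$. Here we use the first part of (2) when $\lambda\ge1/\delta$ and the other two parts otherwise.

For a ramp, use $y_+=(y+|y|)/2$ and $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$ to obtain

$$Ew\psi=\frac{\bar\mu}2+\frac1\pi\int_0^\infty \mathrm{Re}\big[e^{itb}(1-\chi(t))\big]\,t^{-2}\,dt .$$

The range $t\ge1/\delta$ contributes at most $C\delta$. On $t\le1/\delta$, the linear term in (2) contributes a multiple of $\bar\mu\int_0^{1/\delta}t^{-1}\sin(tb)\,dt$, and this integral is at most $2$ in absolute value. The remainder contributes at most $C\delta^{3/2}\int_0^{1/\delta}t^{-1/2}dt\le C\delta$.

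The bound now follows for finite sums, and for their limits by dominated convergence. **QED**

The next lemma turns a weight function into a bound on the local complexity.

**Lemma II.** Suppose $|Ewf-f(0)|\le\delta$ for all $f\in\mathcal F(A)$, and suppose $Ew^2\le W^2$ and $E|w(X)||X|^2\le W$. Then for $k\ge d$,

$$E\mathcal L\le 2\delta^2+CW(d/k)^{1/4}.$$

---

*proof of Lemma II:* Take $w^*=0$ and $w_j=w(X_j)/k$. Let $\nu$ be the signed measure with mass $w_j$ at each $X_j$, minus $w\,dP$. Let $\Delta$ be the supremum of $|\nu|$ evaluated as a signed quantity on open halfspaces, that is, $\Delta=\sup_S|\nu(S)|$. Halfspaces have VC dimension $d+1$. The maximal inequality for VC classes with envelope $|w|$ [16, Thms. 2.6.4 and 2.14.1] therefore gives $E\Delta\le CW\sqrt{d/k}$.

A ramp or cosine has the form $g(a\cdot x)$ with $g(0)=0$ and $|g'|\le1$. Its integral against $\nu$ equals

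$$\int_0^\infty g'(t)\,\nu(a\cdot x>t)\,dt-\int_{-\infty}^0g'(t)\,\nu(a\cdot x<t)\,dt .$$

For any $T\ge1$, this is at most $2T\Delta+\int(|x|-T)_+\,d|\nu|$ in absolute value. Also $|\nu(R^d)|\le\Delta$ and $(|x|-T)_+\le|x|^2/4T$. Hence $\sqrt{\mathcal L}\le\delta+\xi$, where

$$\xi=(2T+1)\Delta+\frac1{4T}\int|x|^2d|\nu|+\Big(\sum w_j^2\Big)^{1/2}.$$

With $T=(k/d)^{1/4}$ we have $E\xi\le CW(d/k)^{1/4}$. Since $\mathcal L\le1$, it follows that $\mathcal L\le2\delta^2+2\min(1,\xi^2)\le2\delta^2+2\xi$. **QED**

### C. A Ridge Expansion which is Nearly Invisible on a Sphere

**Lemma III.** There is an absolute constant $c_1\in(0,1/4]$ such that, for all integers $m,d\ge1$, the function

$$f_m(x)=\frac{c_1}{\sqrt m}\Big(\frac{1-v}{1+v}\Big)^m\frac1{(1+mv)^2},\qquad v=\frac{|x|^2}d,$$

belongs to $\mathcal F_r\cap\mathcal F_c$.

---

*proof of Lemma III:* Let

$$\Psi(z)=\Big(\frac{m-z}{m+z}\Big)^m(1+z)^{-2}.$$

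This rational function has its poles on the negative axis and is $O(z^{-2})$ at infinity. Thus $\Psi(z)=\int_0^\infty e^{-zs}\phi(s)\,ds$ for a real, exponentially decaying $\phi$ with $\phi(0)=0$.

At $z=iy$, the first factor of $\Psi$ is $\exp(-2im\arctan(y/m))$. Its first two derivatives in $y$ are bounded by $2$ and $6$. So $\Psi(iy)$ and its first two derivatives are at most $C/(1+y^2)$ in modulus, uniformly in $m$. By Plancherel's theorem,

$$\int_0^\infty(1+s^4)(\phi^2+\phi'^2)\,ds\le C. \tag{3}$$

Define $g(u)=\int_0^\infty\cos(tu)\,t\,\phi(t^2/2)\,dt$. If $Z$ is standard normal in $R^d$, then

$$E\,g\big(\sqrt{m/d}\;Z\cdot x\big)=\Psi(m|x|^2/d). \tag{4}$$

Since $E|Z|\le\sqrt d$, equation (4) expresses this function as a constant plus a mixture of cosines of total weight at most $\sqrt m\int\sqrt{2s}\,|\phi(s)|\,ds$. By (3), this weight is at most $C\sqrt m$.

Next, $-g''$ is the cosine transform of $q(t)=t^3\phi(t^2/2)$, and

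$$\int_0^\infty(q^2+q'^2)\,dt\le C\int_0^\infty\big[(s^{3/2}+s^{5/2})\phi^2+s^{7/2}\phi'^2\big]ds\le C .$$

So $\int(1+u^2)g''^2\le C$, and hence $\int|g''|\le C$. The Riemann–Lebesgue lemma gives $g'(-\infty)=0$. By (1), the function in (4) is also a constant plus a mixture of ramps of total weight at most $C\sqrt m$.

Multiplying (4) by $c_1/\sqrt m$ gives $f_m$, and clearly $|f_m|\le c_1$. **QED**

We use $f_m$ through the two point bound. If the laws of the data under $f$ and $-f$ are at total variation distance at most $1/2$, then every estimator has mean squared error at least $f(0)^2/2$ under one of them. This follows by integrating $(F-f(0))^2+(F+f(0))^2\ge2f(0)^2$ against the smaller of the two densities.

## III. Solution for Gaussian Predictors in Every Dimension and Sample Size

**Theorem I.** Let $P$ be standard normal on $R^d$. Put

$$B_m=\binom{m+d/2}{m}=\prod_{l=1}^m\Big(1+\frac d{2l}\Big),$$

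and let $m^*$ be the least integer $m\ge1$ with $mB_m\ge k$. For each of the classes $\mathcal F,\mathcal F_r,\mathcal F_c$ and all $k,d\ge1$,

$$\frac c{m^*}\le R_k\le\frac C{m^*}.$$

---

*proof of Theorem I:* The density of $N(0,(1-\zeta)I)$ relative to $P$ is

$$\Lambda_\zeta(x)=(1-\zeta)^{-d/2}\exp\Big(-\frac{\zeta|x|^2}{2(1-\zeta)}\Big).$$

Its Taylor coefficients in $\zeta$ are Laguerre polynomials in $|x|^2/2$. A Gaussian integral gives $E\Lambda_\zeta\Lambda_{\zeta'}=(1-\zeta\zeta')^{-d/2}$ near the origin. The coefficients are therefore orthogonal, with squared norms $\binom{l+d/2-1}{l}$. Hence $w=T_m\Lambda$ satisfies $Ew^2\le B_m$.

Lemma I applies with $H=\exp(-(1-\zeta)t^2/2)$, $\mu=0$ and $r=|\theta|^{1/2}$. The estimator $k^{-1}\sum w(X_j)Y_j$ thus has mean squared error at most $C/m+2B_m/k$. If $m^*\ge2$, take $m=m^*-1$, for which $B_m/k<1/m$. If $m^*=1$, use the zero estimator. This proves the upper bound.

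For the lower bound, put $V=|X|^2/d$ and $U=(1-V)/(1+V)$. Chernoff's bound for the tail of $V$ beyond $v$, on either side of $1$, is $(ve^{1-v})^{d/2}$. Since $(1+v)/2\le e^{(v-1)/2}$,

$$ve^{1-v}\le\frac{4v}{(1+v)^2}=1-\Big(\frac{1-v}{1+v}\Big)^2 .$$

It follows that $\Pr(U^2>y)\le2(1-y)^{d/2}$, and so

$$EU^{2m}\le2m\int_0^1y^{m-1}(1-y)^{d/2}dy=\frac2{B_m}.$$

For $m=m^*$, the Kullback–Leibler divergence between the laws of the data under $f_m$ and $-f_m$ is

$$2kEf_m^2\le\frac{4c_1^2k}{mB_m}\le\frac14 .$$

Pinsker's inequality and the two point bound give $R_k\ge c_1^2/2m^*$. **QED**

Stirling's formula identifies two regimes. For fixed $\eta>0$ and $2\le d\le k\le\exp(d^{1-\eta})$,

$$R_k\asymp\frac{\log d}{\log k},$$

with constants depending only on $\eta$. For $k\ge e^d$,

$$R_k\asymp\frac1d\,k^{-2/(d+2)},$$

with absolute constants. The second regime has the exponent of an arbitrary Lipschitz function of $d$ variables. A calculation in fixed dimension sees only this regime, and misses that fixed accuracy has been reached long before it begins.

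## IV. A Lower Bound for All Log-Concave Predictors

We use the thin shell theorem of Guédon and Milman [8]. If $X$ is log-concave in $R^n$ with mean zero and identity covariance, then for all $t\ge0$,

$$\Pr\big(\big||X|-\sqrt n\big|\ge t\sqrt n\big)\le C\exp\big(-c\sqrt n\,\min(t^3,t)\big). \tag{5}$$

In the next theorem the mean of $P$ is arbitrary, so the query is arbitrary too.

**Theorem II.** There are absolute constants $d_0,c_2>0$ with the following property. Let $P$ be log-concave on $R^d$ with identity covariance, and let $A$ be the set of unit vectors orthogonal to its mean. Suppose $d\ge d_0$ and $d\le k\le\exp(c_2d^{1/4})$. Then

(a) $R_k\ge c\log d/\log k$ for the class $\mathcal F_r(A)\cap\mathcal F_c(A)$;

(b) for the class $\mathcal F_c(A)$, the same lower bound holds when there is no noise.

---

*proof of Theorem II:* All our targets will depend only on the projection of $x$ onto a fixed subspace of dimension $n=d-1$ orthogonal to the mean. The other coordinate then carries no information about the target. We may therefore work in $R^n$, where the predictors are log-concave with mean zero and identity covariance.

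Apply (5) to $X_j$ with $t=n^{-1/12}/3$, and to $(X_j-X_l)/\sqrt2$ with $t=1/4$. For suitable $d_0$ and $c_2$, with probability at least $.99$,

$$\big||X_j|^2/n-1\big|\le n^{-1/12}\ \text{ for all } j,\qquad |X_j-X_l|^2\ge n\ \text{ for all } j\ne l. \tag{6}$$

Take $m=\lceil60\log k/\log n\rceil$, and let $f=f_m$ be the function of Lemma III in dimension $n$. Then $f(0)^2\ge c\log d/\log k$. On the event (6), $|f(X_j)|\le n^{-m/12}\le k^{-5}$ for every $j$.

With standard normal noise, the laws of the data under $\pm f$ are at total variation distance at most $.01+k^{-4}$. This proves (a).

For (b), we let the target supply its own noise. Put $J=k^3$, $\kappa=1/(100\sqrt n)$ and

$$h(x)=\frac\kappa J\sum_{i=1}^J\xi_i\cos(Z_i\cdot x+b_i).$$

Here the $\xi_i$ are standard normal, the $Z_i$ are standard normal in $R^n$, the $b_i$ are uniform on $[0,2\pi]$, and all are independent. The target is $h\pm f/2$, with a fair sign.

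Both $\frac\kappa J\sum|\xi_i||Z_i|$ and $\frac\kappa J\sum|\xi_i|$ have mean at most $.01$, and $Eh(0)^2\le\kappa^2/J$. By Markov's inequality, with probability at least $.95$ the target lies in $\mathcal F_c$ and $|h(0)|\le f(0)/4$.

Reveal the $Z_i$ and $b_i$ to the estimator. Given these and the predictors, the vector $(h(X_j))_j$ is Gaussian with covariance $(\kappa^2/J)\Gamma$, where

$$\Gamma_{jl}=\frac1J\sum_i\cos(Z_i\cdot X_j+b_i)\cos(Z_i\cdot X_l+b_i).$$

Given the predictors, $\Gamma_{jl}$ has mean $\frac12\exp(-|X_j-X_l|^2/2)$ and variance at most $1/J$. On (6), the mean of $\Gamma$ is at least $.4I$, and the expected squared Frobenius deviation from that mean is at most $1/k$. So $\Gamma\ge I/4$, except with conditional probability at most $45/k$.

When this holds, the two signs give Gaussian response vectors with a common covariance. Their Mahalanobis distance is at most $2k^{-9/2}\sqrt J/\kappa=200\sqrt n\,k^{-3}$. For large $d_0$, the two laws of the data are therefore at total variation distance at most $.03$. The sign of any estimate then fails to match the random sign with probability at least $.48$.

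It follows that, with probability at least $.4$, the target belongs to the class and the estimation error is at least $f(0)/4$. Some fixed member of the class therefore has mean squared error at least $f(0)^2/40$. **QED**

## V. Upper Bounds for Balls, Cubes and Other Monotone Designs

Shrinking all coordinates toward the query by a common factor need not give bounded characteristic functions at complex parameter values. For the cube, already the marginal along an axis fails. Instead we shrink a random *subset* of the coordinates, and extrapolate in the probability of being chosen.

Call a law *monotone* if it has a density which depends only on $(|x_1|,\dots,|x_d|)$ and is nonincreasing in each of these. No independence or smoothness is required. A log-concave law which is *unconditional*, that is, invariant under coordinate sign changes, is monotone.

**Theorem III.** Let $d\ge2$. Let $Q$ be a monotone law whose coordinates have variance at most one, and suppose $P\ge\gamma Q$ for some $\gamma>0$. For the class $\mathcal F$ and $0<\varepsilon\le1$,

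$$E\mathcal L\le\varepsilon^2\qquad\text{whenever}\qquad k\ge\gamma^{-2}d^{\,C/\varepsilon^2}.$$

---

*proof of Theorem III:* Fix $m$ and put $h=m^{-1/2}$. Let $X$ have law $Q$. For $S\subseteq\{1,\dots,d\}$, let $X^S$ be $X$ with the coordinates in $S$ multiplied by $h$, and let $Q_S$ be its law. Monotonicity gives $Q_S\le h^{-|S|}Q$. Define

$$p=\frac\zeta{8-7\zeta},\qquad z=1-p,\qquad Q_\zeta=\sum_Sp^{|S|}z^{d-|S|}Q_S .$$

At $\zeta=0$ this is $Q$. At $\zeta=1$ it is the law of $hX$.

*1. Size of the weights.* The power series of $p$ has nonnegative coefficients. The series of $p^{|S|}z^{d-|S|}$ is therefore majorized by that of $p^{|S|}(1+p)^{d-|S|}$. Evaluate the majorants at $\zeta=1/d$, where $p\le1/d$. We find that the signed measure $T_mQ_\zeta$ has a density with respect to $Q$ bounded in absolute value by

$$d^m\Big(1+\frac1d+\frac1{dh}\Big)^d\le d^me^{2\sqrt m}\le(8d)^m .$$

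Let $w$ be its density with respect to $P$. Then $E_Pw^2\le(8d)^{2m}/\gamma$ and $E_P|w||X|^2\le d(8d)^m$.

*2. A contraction in one coordinate.* By sign symmetry, the characteristic function of $Q_\zeta$ at $ta$ is

$$H(\zeta,t)=E\prod_{i=1}^dF(ta_iX_i),\qquad F(y)=z\cos y+(1-z)\cos hy .$$

Let $\zeta=e^{i\theta}$ and $x=\mathrm{Re}\,z$. For $\zeta\ne1$,

$$\frac1z=\frac78+\frac1{8(1-\zeta)},$$

which has real part $15/16$. Hence $|z|^2=16x/15$ and $0\le x\le16/15$. Also $|z|\le8|\theta|$ and $|1-z|\le1$.

Expanding the square gives

$$1-|F(y)|^2=x\sin^2y+(1-x)\sin^2hy+(x-|z|^2)(\cos y-\cos hy)^2 .$$

Here $1-x\ge-x/15$ and $x-|z|^2=-x/15$. Furthermore $\sin^2hy\le\min(1,y^2)$ and $(\cos y-\cos hy)^2\le4\min(1,y^2)$. Therefore

$$1-|F(y)|^2\ge x\Big[\sin^2y-\tfrac13\min(1,y^2)\Big]. \tag{7}$$

The bracket has nonnegative average over every interval $[-T,T]$. For $T\le\pi/2$ it is pointwise nonnegative, because $\sin^2y\ge4y^2/\pi^2$. For $T\ge\pi/2$, the average of $\sin^2y$ is at least $(1-1/\pi)/2>1/3$.

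Marginals of a monotone law are monotone. Given $X_1,\dots,X_{i-1}$, the coordinate $X_i$ thus has a symmetric unimodal density, which is a mixture of uniform densities on symmetric intervals. By (7) and the Cauchy–Schwarz inequality,

$$E\big[\,|F(ta_iX_i)|\ \big|\ X_1,\dots,X_{i-1}\big]\le1. \tag{8}$$

*3. Extrapolation.* Integrating out the coordinates from last to first with (8) gives $|H|\le1$ on the unit circle. Write $F_i=F(ta_iX_i)$, and apply (8) in the same way to

$$\prod_iF_i-1=\sum_i(F_i-1)\prod_{l>i}F_l .$$

Since $|F(y)-1|\le(8|\theta|+h^2)y^2/2$, we obtain

$$|H-1|\le\sum_iE|F_i-1|\le\big(h+2|\theta|^{1/2}\big)^2t^2 .$$

Lemma I now bounds the bias of $w$ by $C/\sqrt m$. Lemma II gives

$$E\mathcal L\le\frac Cm+C\gamma^{-1/2}d\,(8d)^m(d/k)^{1/4}.$$

Choose $m$ to be a sufficiently large multiple of $\varepsilon^{-2}$, rounded up. The stated condition on $k$ makes each term at most $\varepsilon^2/2$. **QED**

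Together with Theorem II, this settles the example of the introduction.

**Corollary.** Let $P$ be unconditional and log-concave with identity covariance, for example uniform on a suitably scaled ball, cube or cross-polytope centered at the query. Let $d\ge d_0$ and $d\le k\le\exp(c_2d^{1/4})$. For each of $\mathcal F,\mathcal F_r,\mathcal F_c$,

$$c\,\frac{\log d}{\log k}\le R_k\le E\mathcal L\le C\,\frac{\log d}{\log k}.$$

In particular, for $d$ sufficiently large and $d^{-1/10}\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ absolute, the least $k$ for which $R_k\le\varepsilon^2$ lies between $d^{c/\varepsilon^2}$ and $d^{C/\varepsilon^2}$.

So in this range the affine estimator of [10], which does not know $P$, is within a constant factor of the best nonlinear estimator that does.

## VI. Arbitrary Queries and Predictors with a Gaussian Component

For a query far from the center, the ridge directions must be restricted. Suppose $P=N(\mu,I)$ with $|\mu|=\sqrt d$, and let $a=\mu/|\mu|$. The function $\frac12[(1-a\cdot x)_+-(-a\cdot x)_+]$ belongs to $\mathcal F_r$ and equals $1/2$ at the query. With high probability it vanishes at every predictor unless $k$ is exponential in $d$.

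The restriction in [10, Sec. V] is that, along each ridge direction, most of the predictors project to within a fixed distance of the query. We use a sub-Gaussian form of this condition. The query may then be far from all the predictors in Euclidean distance.

**Theorem IV.** Let $d\ge2$ and $0<\tau\le1\le u$. Let $Q$ be the law of $D+\tau Z$, where $Z$ is standard normal and $D$ is any independent random vector with $|D|\le M$. Suppose $P\ge\gamma Q$ for some $\gamma>0$, and put

$$A=\{a:\ |a|=1,\ E\exp((a\cdot D)^2/u^2)\le2\}.$$

For the class $\mathcal F(A)$ and $0<\varepsilon\le1$,

$$E\mathcal L\le\varepsilon^2\qquad\text{whenever}\qquad k\ge\gamma^{-2}\,(d+M/\tau)^{\,Cu^4/(\tau\varepsilon)^2}.$$

---

*proof of Theorem IV:* We move the mean to the query and the variance to zero along a common curve. On the unit circle, the real part of the variance will compensate for the imaginary part of the mean.

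*1. The curve.* Put $n=\lceil u^2/\tau^2\rceil$ and

$$s(\zeta)=\frac{\zeta+\zeta^2+\dots+\zeta^n}n .$$

The function $2n(\mathrm{Im}\,s(e^{i\theta}))^2$ is an even, nonnegative trigonometric polynomial with mean one. Write it as $\sum_{l=0}^{2n}v_l\cos l\theta$, and define $v(\zeta)=\sum v_l\zeta^l$. Then $v(0)=1$, $v(1)=0$ and $|v_l|\le2$. At $\zeta=e^{i\theta}$,

$$\mathrm{Re}\,v=2n(\mathrm{Im}\,s)^2,\qquad |v|\le6n^2|\theta|,\qquad |1-s|\le\min(2,n|\theta|).$$

With $r(\theta)=3\tau n|\theta|^{1/2}$, these give $u|1-s|\le r$ and $\tau^2|v|\le r^2$.

Given $D$, our curve is $N((1-s)D,\ \tau^2vI)$. For $a\in A$, put $U=a\cdot D$. The characteristic function at $ta$ is

$$H(\zeta,t)=E\,e^G,\qquad G=it(1-s)U-\tau^2vt^2/2 .$$

It is entire in $\zeta$.

*2. Bounds on the circle.* For $|\zeta|=1$,

$$\mathrm{Re}\,G=tU\,\mathrm{Im}\,s-n\tau^2t^2(\mathrm{Im}\,s)^2\le\frac{U^2}{4n\tau^2}\le\frac{U^2}{4u^2}.$$

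Thus $|H|\le2$. If $r|t|\le1$, then $|G|\le r|t|(1+|U|/u)$. Using $|e^G-1-G|\le\frac12|G|^2\max(1,e^{\mathrm{Re}\,G})$ and the definition of $A$, we get

$$|H-1-it\mu|\le Cr^2t^2,\qquad \mu=(1-s)EU,\qquad |\mu|\le r .$$

These are the bounds required in Lemma I.

*3. Size of the weights.* Put $D'=D/\tau$. Given $D$, the likelihood ratio of the curve to its starting law, evaluated at $D+\tau Z$, is

$$\Lambda_\zeta=v^{-d/2}\exp\Big(\frac{|Z|^2}2-\frac{|Z|^2+2s\,Z\cdot D'+s^2|D'|^2}{2v}\Big).$$

Let $\rho=1/(16(d+M/\tau))$. For complex $|\zeta|\le\rho$, we have $|v-1|\le3\rho$, $|1-1/v|\le1/(4d)$ and $|s||D'|\le1/16$. Hence

$$E|\Lambda_\zeta|^2\le C\,E\exp\big(|Z|^2/(4d)+|Z_1|/6\big)\le C .$$

The identity $E\Lambda_\zeta e^{ita\cdot(D+\tau Z)}=H(\zeta,t)$ holds for small real $\zeta$, and by analyticity for $|\zeta|<\rho$. Cauchy's estimates show that $\tilde w=T_m\Lambda$ has $L_2$ norm at most $C\rho^{-m}$. Define

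$$w(x)=E[\tilde w\mid D+\tau Z=x]\;\frac{dQ}{dP}(x).$$

Then $E_P\,w\,e^{ita\cdot X}=T_mH$, and

$$E_Pw^2\le C\rho^{-2m}/\gamma,\qquad E_P|w||X|^2\le C\rho^{-m}(M^2+d).$$

Since $\tau n\le2u^2/\tau$, Lemmas I and II give

$$E\mathcal L\le\frac{Cu^4}{\tau^2m}+C\gamma^{-1/2}\rho^{-m}(M^2+d)(d/k)^{1/4}.$$

Taking $m$ to be a sufficiently large multiple of $u^4/(\tau\varepsilon)^2$, rounded up, completes the proof. **QED**

For example, let $P=N(\mu,I)$ with $|\mu|\le d$, and allow the directions with $|a\cdot\mu|\le2$. Theorem IV applies with $D=\mu$, $\tau=1$ and $u=3$. Theorem II applies because all directions orthogonal to $\mu$ are allowed. The conclusions of the Corollary therefore hold for this class at every such query, including queries as far from the mean as a typical predictor.

## VII. Remarks and Further Problems

*Negative weights are necessary.* In the setting of the Corollary, $f_1(0)=c_1$, while with high probability $f_1$ is close to zero at every predictor. An average of the responses with nonnegative weights determined by the predictors and summing to one then has bias close to $c_1$. This covers nearest neighbor rules and positive kernel rules throughout the stated range of $k$.

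*Parsimony cannot be dropped from [10, Sec. V].* Theorem II applies to every estimator, including one which first fits a network and then uses it to choose a local metric. Under the $l_1$ bound alone, no such procedure is polynomial in $d$ and $1/\varepsilon$ at a specified query.

*Some assumption on the predictors is needed.* If $P$ is uniform on $\{-1,1\}^d$, then $(2/\pi)\cos(\pi x_1/2)$ belongs to $\mathcal F_c$, is nonzero at the center, and vanishes at every predictor.

Three questions remain open here. We have not proved the upper bound of the Corollary for log-concave laws without sign symmetry. We have not treated expansions whose profiles are arbitrary Lipschitz functions. Finally, although the weight functions above are explicit when $P$ is known, we make no claim about the cost of computing the weights which minimize $\mathcal L$.

## REFERENCES

[1] Bach, F. Breaking the curse of dimensionality with convex neural networks. J. Mach. Learn. Res. 18(19) (2017), 1–53.

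[2] Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39 (1993), 930–945.

[3] Barron, A. R. Approximation and estimation bounds for artificial neural networks. Machine Learning 14 (1994), 115–133.

[4] Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R. and Stavropoulos, K. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.

[5] Cook, J. R. and Stefanski, L. A. Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. 89 (1994), 1314–1328.

[6] Donoho, D. L. Statistical estimation and optimal recovery. Ann. Statist. 22 (1994), 238–270.

[7] Goldenshluger, A. and Lepski, O. Structural adaptation via $L_p$-norm oracle inequalities. Probab. Theory Related Fields 143 (2009), 41–71.

[8] Guédon, O. and Milman, E. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. Geom. Funct. Anal. 21 (2011), 1043–1068.

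[9] Jones, L. K. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. Ann. Statist. 20 (1992), 608–613.

[10] Jones, L. K. Optimal local statistical learning of functions with best finite sample estimation error bounds: applications to ridge and lasso regression, boosting, tree learning, kernel machines and inverse problems. Manuscript, University of Massachusetts Lowell.

[11] Klivans, A., O'Donnell, R. and Servedio, R. Learning geometric concepts via Gaussian surface area. FOCS 2008.

[12] Le Cam, L. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1 (1973), 38–53.

[13] Lepski, O. and Serdyukova, N. Adaptive estimation under single-index constraint in a regression model. Ann. Statist. 42 (2014), 1–28.

[14] Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. FOCS 2013.

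[15] Polyanskiy, Y., Suresh, A. T. and Wu, Y. Sample complexity of population recovery. COLT 2017.

[16] van der Vaart, A. W. and Wellner,J. A. Weak Convergence and Empirical Processes. Springer, 1996.

[17] Voigtlaender, F. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605.
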